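\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\x}{\times}
\newcommand{\Chase}{\textup{\textsf{Chase}}}
\newcommand{\algbox}[1]{\par\medskip\noindent
  \fbox{\parbox{0.96\linewidth}{#1}}\par\medskip}

\title{A short proof of the fast Hessenberg reduction of\\
real or unitary diagonal plus low rank matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gemignani and Robol showed that $A=D+UV^H$, with $D$ a real or unitary
diagonal matrix of order $n$ and $U,V\in\mathbb C^{n\times k}$, can be
reduced to Hessenberg form by unitary similarity in $O(n^2k)$ operations,
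the result being stored in $O(nk)$ numbers. Their proof in the unitary case
goes through block CMV matrices. We give a short, self-contained proof in
which one algorithm, built on one bulge-chasing routine, handles both cases.
Its correctness follows from a pattern of zeros. The two cases differ only
in storage: a band in the real case, a product of plane rotations in the
unitary case. No CMV form, rank argument or embedding is used, and no
nondegeneracy or divisibility assumption is needed. Under the standard
rounding error model for rotations we also prove a first order backward
error bound, relative to $\|D\|_2+\|U\|_2\|V\|_2$.
\end{abstract}

\section{Introduction}

Consider a matrix $A=D+UV^H$ in which
$D=\operatorname{diag}(d_1,\dots,d_n)$ is real or unitary and $U,V$ are
complex $n\times k$ matrices. Before its eigenvalues are computed by the QR
method, $A$ has to be brought to upper Hessenberg form $H=QAQ^H$, with $Q$
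unitary. The dense algorithm takes $O(n^3)$ operations. Bini and Robol
\cite{BR} lowered this to $O(n^2k)$ for real $D$. Gemignani and Robol
\cite{GR} obtained the same bound for both real and unitary $D$ by chasing
bulges, together with a representation of $H$ of size $O(nk)$. The purpose
of this paper is to give a simpler proof of their result, which we state as
follows. By a \emph{rotation} we mean any unitary transformation of two
consecutive coordinates, and square roots count as operations (ops).

\begin{theorem}\label{thm:main}
Let $A=D+UV^H$, with $D$ a real or unitary diagonal matrix of order $n$,
$U,V\in\mathbb C^{n\times k}$ and $1\le k\le n$. With $O(n^2k)$ ops and
$O(nk)$ storage one can generate, one at a time, fewer than $n^2$ rotations
whose product $Q$ makes $H=QAQ^H$ upper Hessenberg, and compute
$\hat U=QU$, $\hat V=QV$ and the following data.
\begin{enumerate}
\item[(i)] For real $D$: the diagonal and subdiagonal of $H$. The entries
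above the diagonal are then given by
\begin{equation}\label{eq:skew}
  H-H^H=\hat U\hat V^H-\hat V\hat U^H .
\end{equation}
\item[(ii)] For unitary $D$: a factorization of $H-\hat U\hat V^H$ into at
most $(2k+1)n$ rotations.
\end{enumerate}
In both cases the full matrix $H$ can be formed from the output in
$O(n^2k)$ ops.
\end{theorem}

The difficult case is the unitary one. In \cite{GR} the matrix $D$ is first
transformed into a block CMV matrix, which is banded on both sides of the
diagonal. This shape is then restored after each column of the reduction by
a chase in several phases, in which the Nullity Theorem guarantees that
certain entries vanish. Bevilacqua, Del Corso and Gemignani \cite{BDG}
replaced the second part by a chase on a factored matrix. For diagonal $D$
they still start from the block CMV reduction
\cite[Theorems 7 and 8]{BDG}. They then embed the problem in one of order
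$n+k$ and deduce the Hessenberg shape from a rank argument
\cite[Theorems 10 and 11]{BDG}. The reduction in \cite[Section 5]{AMRVW} has
the same cost but is designed for block companion pencils. Short Arnoldi
recurrences also apply to these matrices \cite{BMV}, but they do not proceed
by unitary transformations and they stop at the first invariant subspace.

We keep the two-stage plan of \cite{GR}:
\begin{description}
\item[Reduction to generalized Hessenberg form.] A window of $k+1$
consecutive rows moves from the bottom of the matrix to the top, leaving
zero rows of $U$ behind it.
\item[Elimination of the subdiagonals.] The window moves back down, leaving
Hessenberg columns behind it.
\end{description}
In each position at most $k$ rotations are applied inside the window, and
the bulge caused by each is chased to the bottom. Two choices make the proof
short. First, we allow $k+1$ subdiagonals rather than $k$. The chase then
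never touches the rows of the window, and the same routine serves both
stages. Second, in the unitary case we create no zeros above the diagonal.
The rotations applied to the rows of the window are just recorded in a left
factor, which commutes with the rest of the chase. When the window moves,
this factor is regrouped without any arithmetic.

The ingredients are classical. The chase is that of Schwarz \cite{Sch} for
symmetric band matrices. Rotation schemes for the first stage come from
inverse eigenvalue problems: see \cite{AG} for band matrices, \cite{AGR} for
unitary Hessenberg matrices, and \cite{VB} for vector weights on the real
line and the unit circle. Passing a rotation through a product of rotations
by turnovers is the basic step of core chasing \cite{book}, and is used in
this setting in \cite{AMRVW,BDG}. The recovery of $H$ from \eqref{eq:skew}
is taken from \cite{BR,GR}, and for real $D$ our algorithm is a variant of
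the one in \cite[Section 2]{GR}. What we add is an arrangement of these
tools under which the unitary case needs no algorithm of its own. The
results of \cite{GR} on block CMV matrices are neither used nor reproved.

Section~\ref{sec:real} presents the algorithm, proves it correct for every
diagonal $D$, and bounds its cost for real $D$. Section~\ref{sec:unitary}
bounds the cost for unitary $D$, which completes the proof of
Theorem~\ref{thm:main}. Rounding errors are treated in
Section~\ref{sec:stab}, and Section~\ref{sec:concl} contains closing
remarks.

\section{Reduction by chasing: The real diagonal case}\label{sec:real}

Throughout the paper $p=k+1$. An $n\times n$ unitary matrix \emph{acts on} a
set $S$ of integers if it fixes every coordinate vector $e_r$ with
$r\notin S$. Matrices acting on disjoint sets commute. A \emph{rotation of
index} $i\ge1$ is a unitary matrix acting on $\{i,i+1\}$, and the subscript
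of a rotation always denotes its index. In particular, a rotation of index
$n$ is diagonal, and one of larger index is the identity.

The algorithm updates a triple $(M,U,V)$, initially $(D,U,V)$, which
represents the current matrix $M+UV^H$. The assumption that $D$ is real is
not used before Subsection~\ref{sec:cost}.

\subsection{Chasing a rotation}

\begin{definition}
Let $0\le j\le n$. A matrix $M=(m_{rc})$ has \emph{shape $j$} if
\[
  m_{rc}=0\qquad\text{whenever}\qquad r>\max\{c,j\}+p .
\]
We say that condition $(S_j)$ holds if $M$ has shape $j$ and $U$ vanishes
below row $j+p$.
\end{definition}

Thus $M$ has $p$ subdiagonals, except that its first $j+p$ rows are
unrestricted. Clearly $(S_{j-1})$ implies $(S_j)$. The \emph{window}
consists of the rows $j+1,\dots,j+p$. The picture shows the case $n=8$,
$p=2$, $j=3$, with the window between the lines. The symbol $\circ$ marks
the only zero that is lost when columns $4$ and $5$ are combined.
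\[
\left[\begin{array}{cccccccc}
\x&\x&\x&\x&\x&\x&\x&\x\\
\x&\x&\x&\x&\x&\x&\x&\x\\
\x&\x&\x&\x&\x&\x&\x&\x\\ \hline
\x&\x&\x&\x&\x&\x&\x&\x\\
\x&\x&\x&\x&\x&\x&\x&\x\\ \hline
  &  &  &\x&\x&\x&\x&\x\\
  &  &  &\circ&\x&\x&\x&\x\\
  &  &  &  &  &\x&\x&\x
\end{array}\right]
\]

\begin{lemma}\label{lem:pass}
Let $M$ have shape $j$ and let $G_i$ be a rotation with $j<i<n$. There is a
rotation $G_{i+p}$, equal to $I$ if $i+p\ge n$, such that $G_{i+p}MG_i^H$
has shape $j$.
\end{lemma}

\begin{proof}
Combining columns $i$ and $i+1$ can destroy only one prescribed zero, the
one in position $(i+p+1,i)$. If $i+p\ge n$ this position does not exist.
Otherwise choose $G_{i+p}$ to annihilate the new entry. The other prescribed
zeros of rows $i+p$ and $i+p+1$ lie in the columns $c<i$, where both rows
vanish, so they are preserved.
\end{proof}

Repeating this step gives the routine on which both stages are built.

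\algbox{%
\textbf{Algorithm} $\Chase(G_i)$\\
\hspace*{1em}$M\leftarrow G_iM$\\
\hspace*{1em}\textbf{for} $s=i,\ i+p,\ i+2p,\dots$ \textbf{while} $s<n$\\
\hspace*{2.5em}$M\leftarrow G_{s+p}MG_s^H$, with $G_{s+p}$ as in
Lemma~\ref{lem:pass}\\
\hspace*{2.5em}$U\leftarrow G_sU$;\quad $V\leftarrow G_sV$}

\begin{lemma}\label{lem:chase}
Assume $(S_j)$ and let $j<i\le\min\{j+k,n-1\}$. Then $\Chase(G_i)$ preserves
$(S_j)$ and replaces $(M,U,V)$ by $(ZMZ^H,ZU,ZV)$, where
$Z=\cdots G_{i+2p}G_{i+p}G_i$. Its effect on $U$, and on the first $j$
columns of $M+UV^H$, is left multiplication by $G_i$.
\end{lemma}

\begin{proof}
The rotation $G_i$ combines two rows of the window, so $G_iM$ has shape $j$.
The loop keeps this shape by Lemma~\ref{lem:pass}. In its last pass
$G_{s+p}=I$, so the result is $ZMZ^H$. Right multiplication by $Z^H$ does
not affect the first $j$ columns of a matrix. Finally, $U$ and the first $j$
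columns of $M+UV^H$ vanish below row $j+p$, also after multiplication by
$G_i$, and the other factors of $Z$ have index at least $i+p>j+p$.
\end{proof}

\subsection{Reduction to generalized Hessenberg form}

The first stage moves the window upwards and triangularizes the trailing
rows of $U=(u_{rc})$.

\algbox{%
\textbf{Algorithm} \textsf{Up}\\
\hspace*{1em}\textbf{for} $j=n,n-1,\dots,1$\\
\hspace*{2.5em}\textbf{for} $i=j+1$ \textbf{up to} $\min\{j+k,n-1\}$\\
\hspace*{4em}choose $G_i$ to annihilate $u_{i+1,i-j}$;\quad $\Chase(G_i)$}

\begin{lemma}\label{lem:up}
Condition $(S_j)$ holds at each call of $\Chase$ in step $j$ of \textsf{Up},
and $(S_0)$ holds at the end.
\end{lemma}

\begin{proof}
We show by descending induction that, when step $j$ begins, $M$ has shape
$j$ and $U[j+2:n,:]$ is upper triangular. Here $j=0$ stands for the end of
the algorithm. These two properties imply $(S_j)$, and they are trivial for
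$j=n$.

Assume them for some $j\ge1$. Then $U[j+1:n,:]$ is upper Hessenberg, with
subdiagonal entries $u_{i+1,i-j}$. By Lemma~\ref{lem:chase}, step $j$ keeps
$(S_j)$ and performs the usual Givens triangularization of this submatrix.
All rotations used so far have index greater than $j$, so the first $j$
columns of $M$ are still those of $D$. Hence $M$ also has shape $j-1$.
\end{proof}

\subsection{Elimination of the subdiagonals}

The second stage moves the window downwards and reduces one column in each
position.

\algbox{%
\textbf{Algorithm} \textsf{Down}\\
\hspace*{1em}\textbf{for} $j=1,2,\dots,n$\\
\hspace*{2.5em}$a\leftarrow$ column $j$ of the lower triangular part of
$M+UV^H$\\
\hspace*{2.5em}\textbf{for} $i=\min\{j+k,n-1\}$ \textbf{down to} $j+1$\\
\hspace*{4em}choose $G_i$ to annihilate $a_{i+1}$;\quad
$a\leftarrow G_ia$;\quad $\Chase(G_i)$\\
\hspace*{2.5em}record $h_{jj}=a_j$ and, if $j<n$, $h_{j+1,j}=a_{j+1}$}

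\begin{lemma}\label{lem:down}
If $(S_0)$ holds at the start of \textsf{Down}, then $(S_j)$ holds at each
call of $\Chase$ in step $j$. The final matrix $M+UV^H$ is upper Hessenberg,
with the recorded diagonal and subdiagonal.
\end{lemma}

\begin{proof}
Condition $(S_{j-1})$ implies $(S_j)$, which step $j$ preserves by
Lemma~\ref{lem:chase}. So column $j$ of $M+UV^H$ vanishes below row $j+k+1$,
and by the same lemma step $j$ annihilates it below row $j+1$. The earlier
columns vanish below row $j$ by induction, so rotations of index greater
than $j$ leave them unchanged.
\end{proof}

\subsection{Cost and representation of the final matrix}\label{sec:cost}

We have shown that \textsf{Up} followed by \textsf{Down} reduces $A$ to
Hessenberg form. In step $j$ of either stage the chases start from indices
that are distinct modulo $p$. Hence each of the indices $j+1,\dots,n-1$ is
used at most once, and $Q$ is a product of fewer than $n^2$ rotations.
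Applying one of them to $U$ and $V$ takes $O(k)$ ops. The contribution of
$UV^H$ to each of the $n$ vectors $a$ takes $O(k^2)$ ops. So all the work
that does not involve $M$ takes $O(n^2k)$ ops and $O(nk)$ storage, whatever
$D$ is.

\begin{proof}[Proof of Theorem~\ref{thm:main} for real $D$]
Step $j$ reads only the block $M[j:n,j:n]$ of $M$. Its rotations have index
greater than $j$, so this block can be updated on its own, and we keep
nothing else. When $j$ decreases in \textsf{Up}, the block is bordered by
the next entry of $D$ and by zeros. When $j$ increases in \textsf{Down}, its
first row and column are discarded.

Perform each chase as the sequence of similarities $M\leftarrow G_sMG_s^H$,
$s=i,i+p,\dots$, which only regroups its multiplications. After each
similarity $M$ is Hermitian and has shape $j$, except for the entry
$(s+p+1,s)$ that determines the next rotation. The stored block therefore
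has bandwidth at most $p+1$. It takes $O(nk)$ storage, and each similarity
takes $O(k)$ ops. Finally, \eqref{eq:skew} holds because
$H-\hat U\hat V^H=QDQ^H$ is Hermitian, and it gives each entry above the
diagonal in $O(k)$ ops.
\end{proof}

\section{Reduction by chasing: The unitary diagonal case}\label{sec:unitary}

For unitary $D$ we run the same algorithm. The upper triangle of $M$ now
fills in, so we store $M$ as a product of rotations.

\subsection{A factored form}

\begin{definition}
A \emph{chain} of index $i$ is a product $C_i=X_{i+k}\cdots X_{i+1}X_i$ of
$p$ rotations. It acts on $\{i,\dots,i+p\}$. A \emph{$j$-factorization} of
$M$ is an expression
\begin{equation}\label{eq:fact}
  M=L\,C_{j+1}C_{j+2}\cdots C_n ,
\end{equation}
in which each $C_i$ is a chain of index $i$ and $L$ is a product of
rotations acting on $\{1,\dots,j+p\}$. All factors are stored as lists of
rotations.
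\end{definition}

A matrix with a $j$-factorization has shape $j$. Indeed, put
$m=\max\{c,j\}$. The chains of index greater than $m$ fix $e_c$, and
$LC_{j+1}\cdots C_m$ acts on $\{1,\dots,m+p\}$. Hence $Me_c$ vanishes below
row $m+p$.

\subsection{Preserving the factored form}

We need only the well-known turnover of three rotations \cite{book}.

\begin{lemma}[Turnover]\label{lem:turn}
A product $X_sY_{s+1}T_s$ of rotations can be rewritten, in $O(1)$ ops, as a
product $T_{s+1}X'_sY'_{s+1}$ of rotations, with $T_{s+1}=I$ if $s+1\ge n$.
\end{lemma}

\begin{proof}
The product $P$ acts on $\{s,s+1,s+2\}$. If $s+1\ge n$, take $X'_s=P$ and
let the other two factors be $I$. Otherwise choose two rotations such that
$(X'_s)^HT_{s+1}^H$ maps the unit vector $Pe_s$ to $e_s$. Then
$Y'_{s+1}=(X'_s)^HT_{s+1}^HP$ fixes $e_s$, so it acts on $\{s+1,s+2\}$.
\end{proof}

The next result is Lemma~\ref{lem:pass} for factored matrices.

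\begin{lemma}\label{lem:upass}
Given a $j$-factorization of $M$ and a rotation $G_i$ with $j<i<n$, one can
find in $O(k)$ ops a rotation $G_{i+p}$, equal to $I$ if $i+p\ge n$, and a
$j$-factorization of $G_{i+p}MG_i^H$ with the same factor $L$.
\end{lemma}

\begin{proof}
Put $T_i=G_i^H$. It commutes with $C_{i+2},\dots,C_n$. Write
$C_i=X_{i+k}\cdots X_i$ and $C_{i+1}=Y_{i+k+1}\cdots Y_{i+1}$. Since
$Y_{s+1}$ commutes with $X_t$ for $t<s$, we have
\[
  C_iC_{i+1}T_i=(X_{i+k}Y_{i+k+1})\cdots(X_{i+1}Y_{i+2})(X_iY_{i+1})\,T_i .
\]
Apply Lemma~\ref{lem:turn} for $s=i,\dots,i+k$. Each turnover moves the
extra rotation to the left of one pair and raises its index by one. Thus
\[
  C_iC_{i+1}T_i=T_{i+p}\,C'_iC'_{i+1}
\]
with new chains $C'_i,C'_{i+1}$, and $T_{i+p}=I$ if $i+p\ge n$. The product
$LC_{j+1}\cdots C_{i-1}$ acts on $\{1,\dots,i+p-1\}$, so it commutes with
$T_{i+p}$. Take $G_{i+p}=T_{i+p}^H$.
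\end{proof}

\subsection{From diagonal to Hessenberg}

\begin{proof}[Proof of Theorem~\ref{thm:main} for unitary $D$]
During step $j$ of either stage we keep a $j$-factorization of $M$. The
first line of $\Chase(G_i)$ becomes $L\leftarrow G_iL$, which is allowed
because $i+1\le j+p$. The loop uses Lemma~\ref{lem:upass} in place of
Lemma~\ref{lem:pass}, at $O(k)$ ops per rotation.
Lemmas~\ref{lem:chase}--\ref{lem:down} remain valid, since they use only the
conclusion of Lemma~\ref{lem:pass}. It remains to pass from one value of $j$
to the next, and to compute the vectors $a$.

Let $\Delta_r$ be the identity matrix with its $r$th diagonal entry replaced
by $d_r$. It is a rotation of index $r$. We claim that step $j$ of
\textsf{Up} can begin with $L=\Delta_1\cdots\Delta_j$. This is true for
$j=n$, when $M=D$. If it is true for $j$, then at the end of that step
\[
  L=G_{j+k}\cdots G_{j+1}\,\Delta_1\cdots\Delta_j
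   =(\Delta_1\cdots\Delta_{j-1})\,(G_{j+k}\cdots G_{j+1}\Delta_j),
\]
where $G_i=I$ for $i\ge n$. The last bracket is a chain of index $j$.
Calling it $C_j$ gives the required $(j-1)$-factorization. In particular,
\textsf{Up} ends with $M=C_1\cdots C_n$ and $L=I$.

At the start of step $j$ of \textsf{Down} we set $L\leftarrow LC_j$, which
turns a $(j-1)$-factorization into a $j$-factorization. Thus $L$ gains at
most $p+k=2k+1$ rotations per step. The whole factorization always consists
of $O(nk)$ rotations, so it takes $O(nk)$ storage, and the column $Me_j$
needed for $a$ is obtained in $O(nk)$ ops by applying them to $e_j$. The
total cost is $O(n^2k)$.

After step $n$ we have $H-\hat U\hat V^H=M=L$, a product of at most
$(2k+1)n$ rotations. Multiplying them out, at $O(n)$ ops each, and adding
$\hat U\hat V^H$ gives $H$ in $O(n^2k)$ ops.
\end{proof}

\begin{remark}
In \cite{GR} the upper triangle of $QDQ^H$ is returned in Givens--vector
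form. Such a form is available here as well. Let $L^{(r)}$ be the value of
$L$ after step $r$ of \textsf{Down}. The rotations attached later on its
left have index greater than $r$. Therefore
\[
  e_r^HQDQ^H=(e_r^HL^{(r)})\,C_{r+1}\cdots C_n ,
\]
where each chain has the value it had when it was moved into $L$. The row
$e_r^HL^{(r)}$ costs $O(nk)$ ops and vanishes beyond position $r+p$. Its
entries in positions $r,\dots,r+p$, together with the chains, determine row
$r$ of $QDQ^H$ from the diagonal onwards.
\end{remark}

\section{Numerical stability}\label{sec:stab}

The experiments in \cite{GR} show small backward errors. We check that the
simplification does not give up stability. Let $u$ be the unit roundoff. We
work to first order in $u$, exclude underflow and overflow, and assume the
standard model for computations with rotations
(see \cite[Section 19.6]{Hig} and \cite[Section 4]{AMRVW}):
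\begin{enumerate}
\item[(a)] Every computed rotation is within $O(u)$ of an exact one.
Applying it to a pair of numbers, including the pair in which it creates a
zero, agrees with the exact rotation up to $O(u)$ times the norm of the pair.
\item[(b)] A turnover returns three such rotations and changes the product
by $O(u)$.
\end{enumerate}
In the real case only the lower triangle of the band is stored, with a real
diagonal, and $\tilde H$ denotes the Hessenberg matrix defined by the
computed output as in Theorem~\ref{thm:main}(i). In the unitary case
$\tilde H$ is the upper Hessenberg part of the matrix defined by the
computed output as in Theorem~\ref{thm:main}(ii).

\begin{proposition}
Let $\nu=\|D\|_2+\|U\|_2\|V\|_2$. Under the above assumptions there is a
unitary $Q$ such that $\|\tilde H-QAQ^H\|_F=O(n^2ku\nu)$, to first order in
$u$.
\end{proposition}

\begin{proof}
Let $B=M+UV^H$ be the matrix represented by the current data. Here each
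stored rotation is replaced by its exact counterpart, and in the real case
the discarded entries of $M$ are regarded as kept and rotated exactly. The
conditions $(S_j)$ hold exactly. Each of the fewer than $n^2$ rotations is
applied to $O(1)$ pairs of rows or columns and takes at most $p$ turnovers.
Hence a call of $\Chase$ turns $B$ into $ZBZ^H+F$, with $Z$ a product of
exact rotations, and the sum of $\|F\|_F$ over all calls is $O(n^2ku\nu)$.
The same bound follows for $\|B-QAQ^H\|_F$ at the end, where $Q$ is the
product of the matrices $Z$.

We now compare $B$ with $\tilde H$. During step $j$ of \textsf{Down}, let
$\rho$ be the Frobenius distance between the first $j$ columns of the lower
triangular part of $B$ and the vectors $a$ of steps $1,\dots,j$. The errors
in forming and rotating the $j$th vector add $O(nku\nu)$ to $\rho$. Apart
from these, a call of $\Chase$ adds at most $\|F\|_F$. Indeed, $Z$ acts on
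these columns only from the left and only below row $j$, it fixes the
earlier vectors, and it maps the current vector $a$ to $G_ia$. So
$\rho=O(n^2ku\nu)$ at the end. In the unitary case
$\|B-\tilde H\|_F\le\rho$. In the real case the off-diagonal part of
$B-\tilde H$ is Hermitian by \eqref{eq:skew}, so
$\|B-\tilde H\|_F\le\sqrt2\,\rho$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

The $O(n^2k)$ Hessenberg reduction of a real or unitary diagonal matrix with
a rank $k$ correction rests on one fact: a rotation passes through a matrix
with $k+1$ subdiagonals and comes out $k+1$ rows lower. This takes $O(k)$
ops for a Hermitian band matrix and for a product of chains, and the rest of
the algorithm is common to the two cases.

We have not run numerical experiments, and we make no claim about running
times relative to \cite{GR,BDG}. The more elaborate output of \cite{BDG} is
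designed as the input of a fast QR iteration. It would be useful to know
whether such an iteration can work directly with the factorization in
Theorem~\ref{thm:main}(ii).

\end{document}
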